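# Optimal Compressed Dimension for Outlier Detection on Union of Subspaces

Claude

*Autonomous unpublished manuscript*

***Abstract*—The DrSOD algorithm of Liu et al. detects outliers on a union of subspaces from randomly projected data. Its guarantee assumes that the random graph obtained after projection is well connected. In this paper we reduce the margin that DrSOD needs, allow noisy inliers, and show that a data-driven correction of the edge weights removes every assumption on the projected data. Consider $M$ points whose inliers lie within distance $\xi$ of subspaces of bounded dimension. With elastic net parameters $\lambda,\gamma$, margin $\Delta$ and residual bound $D$, a compressed dimension of order $\big(D^2\Delta^{-2}+\gamma^2\xi^2D^4\lambda^{-2}\Delta^{-4}\big)\ln M$ suffices. With $\xi=1$ the bound covers subspaces of arbitrary dimension. Over an explicit range of the parameters we prove a matching lower bound for every data-independent linear projection and every detector.**

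Keywords: random projection; outlier detection; self-representation; union of subspaces; minimax lower bound

## I. INTRODUCTION

Face images and motion trajectories are commonly modeled as lying around a Union of Subspaces (UoS) [3]. Points that do not follow this model disturb later processing, which makes outlier detection (OD) a basic task. When the raw data are too large or too sensitive to share, the analyst receives only a random projection of them.

Several OD methods express each point through the others. One thresholds the $\ell_1$ norm of the coefficients [4]. You et al. [2] instead run random walks on the graph of the elastic net coefficients [5]. Their detector is correct if the graph is Subspace Preserving (SP) and satisfies a connectivity assumption.

Liu et al. [1] apply this detector after a Johnson-Lindenstrauss (JL) projection of distortion $\varepsilon$, and call the result DrSOD. Their main theorem requires the SP condition to hold on the raw data with a margin exceeding

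$$\varepsilon(1+D^2)+\sqrt{6\varepsilon}\,(1+\varepsilon)\gamma D, \tag{1}$$

where $\gamma$ weights the fitting error and $D$ bounds the scaled residuals. It also assumes connectivity of the *compressed* graph, an event whose probability is not bounded.

This leaves two questions. Can correct detection be guaranteed from the raw data alone, and how far can the data be compressed? We give three results.

1. For DrSOD itself, (1) can be replaced by $3(\varepsilon+\sqrt{\varepsilon\gamma\xi/\lambda})D$, where $\xi\le1$ is the noise level (Theorem 1).
2. After a correction of the edge weights, connectivity of the *raw* graph suffices, however light its edges are (Theorem 2).
3. The resulting dimension is optimal up to a constant over an explicit parameter range (Theorem 3).

The closest theoretical works concern compressed subspace clustering [6], [7], [8]. In particular, Wang et al. [7] treat deterministic noisy data by perturbing the dual solution. These works exclude false connections, with a compressed dimension that grows with the subspace dimension, but do not transfer connectivity. Work on sketched sparse regression bounds the error in the objective or the coefficients [9], [10], [11].

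Our proofs borrow several ideas. The perturbation bound starts from the usual comparison of optimality conditions, with the JL Property applied to the raw residual as in [9], [10]. The correction is in the spirit of safe screening [12] and uses the greedy algorithm of [13], [14]. The lower bound uses the mixture method of sparse signal detection [15].

## II. PRELIMINARIES

### A. Random projection

Throughout, $\|\cdot\|$ is the Euclidean norm.

**Definition 1** *A random matrix $\Phi\in\mathbb R^{n\times N}$ has the JL Property with constant $c_0$ if, for every $x$ and $0<\varepsilon<1/2$,*
$$\Pr\big(\big|\|\Phi x\|^2-\|x\|^2\big|>\varepsilon\|x\|^2\big)\le2\exp(-c_0\varepsilon^2n).$$

Put $E=\Phi^\top\Phi-I$. We call $\Phi$ *$\varepsilon$-isometric* on a subspace $U$ if $|\langle Ey,z\rangle|\le\varepsilon\|y\|\|z\|$ for all $y,z\in U$.

**Lemma 1** *A matrix with the JL Property is $\varepsilon$-isometric on a fixed subspace of dimension at most $k$ with probability at least $1-2\cdot9^k\exp(-c_0\varepsilon^2n/4)$.*

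Indeed, the unit sphere of the subspace has a $1/4$-net of at most $9^k$ points, and the norm of a symmetric form is at most twice its largest absolute value on the net [16, Lemmas 5.2 and 5.4]. Apply Definition 1 with $\varepsilon/2$ on the net.

### B. Self-representation-based OD

Let $X=[x_1,\dots,x_M]$ have unit columns. The inliers are partitioned into one or more classes $I_\ell$, each with at least two points, and $\ell_j$ is the class of inlier $j$. The other points are outliers.

We call $X$ a *$(d,\xi)$-dataset*, where $0\le\xi\le1$, if every point of $I_\ell$ is within distance $\xi$ of a subspace $\mathcal S_\ell$ of dimension at most $d$. The model of [1] is $\xi=0$. Every dataset is a $(0,1)$-dataset.

Fix $\lambda\in(0,1)$ and $\gamma>0$. Let $r_j$ be the unique minimizer of

$$\lambda\|c\|_1+\tfrac{1-\lambda}2\|c\|^2+\tfrac\gamma2\|x_j-Xc\|^2\quad\text{s.t. }c_j=0. \tag{2}$$

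Define the *residual* $\delta_j=\gamma(x_j-Xr_j)$ and the correlations $t_{jk}=\langle x_k,\delta_j\rangle$. Comparison with $c=0$ gives $\|\delta_j\|\le\gamma$. The necessary and sufficient optimality condition is

$$(1-\lambda)r_{jk}=\operatorname{sign}(t_{jk})\,(|t_{jk}|-\lambda)_+,\qquad k\ne j. \tag{3}$$

In particular $\delta_j\neq0$. If $c$ is restricted to have support in a set $J$, the condition is (3) for $k\in J$.

Weights $W_{jk}\ge0$ define a graph with an edge $j\to k$ whenever $W_{jk}>0$. The *raw graph* has $W_{jk}=(|t_{jk}|-\lambda)_+$ for $k\neq j$. A graph is *SP* if no edge leaves a class.

**Definition 2** *$X$ has margin $\Delta\in(0,\lambda]$ and radius $D$ if, for every inlier $j$,*
$$\|\delta_j\|\le D\qquad\text{and}\qquad|t_{jk}|\le\lambda-\Delta\quad\text{for all }k\notin I_{\ell_j}.$$

By (3), the definition is unchanged if $\delta_j$ is computed within the class of $j$, as in [1], [2]. The condition in [1] is printed with $x_k$ inside the subspace of $x_j$. We read it with $x_k$ outside, as SP requires.

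**Assumption 1** [2] *Each class is strongly connected, and every outlier has a path to an inlier.*

Let $P$ be the row-normalized weight matrix, $\pi$ the uniform distribution, and $\bar\pi=T^{-1}\sum_{i=1}^T\pi P^i$.

**Lemma 2** ([2], Lemmas 4.1 and 4.2) *If a graph is SP and satisfies Assumption 1, then $\lim_{T\to\infty}\bar\pi$ is positive on inliers and zero on outliers.*

In this case we call the detector *correct*: the test $\bar\pi_j<\zeta$ finds exactly the outliers for each small enough $\zeta>0$ and all large enough $T$.

## III. DIMENSIONALITY-REDUCED OUTLIER DETECTION WITH SLACK

Projection can erase a light edge on which connectivity depends. Algorithm 1 therefore lowers the threshold for an edge by a slack computed from the compressed data. Setting all $\tau_j=0$ recovers DrSOD.

---

**Algorithm 1** DrSOD with slack

**Input:** $X$, $n$, $\lambda$, $\gamma$, distortion $\varepsilon$, number of pivots $K$, iterations $T$, threshold $\zeta$.

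**Step I: Dimensionality reduction.** Compute $\tilde X=\Phi X$.

**Step II: Self-representation.** Solve (2) for $\tilde X$ to obtain $\tilde r_j$, $\tilde\delta_j$ and $\tilde t_{jk}$.

**Step III: Slack.** For each $j$:

1. Let $A_j=\{k\ne j:|\tilde t_{jk}|>\lambda-3\varepsilon\|\tilde\delta_j\|\}$.
2. Choose $K$ pivots from $\{\tilde x_k:k\in A_j\}$, each farthest from the span of the previous ones. Stop early if they span the set.
3. Let $\tilde\xi_j$ be the largest distance from a point of this set to the span of the pivots, or $0$ if the set is empty.
4. Set $\tau_j=8\big(\varepsilon+\sqrt{\varepsilon\gamma\tilde\xi_j/\lambda}\big)\|\tilde\delta_j\|$.
5. Set $W_{jk}=(|\tilde t_{jk}|-\lambda+\tau_j)_+$ for $k\ne j$, and $W_{jj}=0$.

**Step IV: Random walks.** Compute $\bar\pi$ from $W$.

**Output:** $\{j:\bar\pi_j<\zeta\}$.

---

In the next two theorems, $X$ is a $(d,\xi)$-dataset with margin $\Delta$ and radius $D$, the matrix $\Phi$ has the JL Property, $0<\varepsilon\le1/4$, and
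$$\eta=\varepsilon+\sqrt{\varepsilon\gamma\xi/\lambda}.$$
The constants $c_1,c_2>0$ depend only on $c_0$.

**Theorem 1** *If $\Delta\ge3\eta D$ and $n\ge c_1\varepsilon^{-2}(d+\ln M)$, then the graph of DrSOD is SP with probability at least $1-\exp(-c_2\varepsilon^2n)$. On this event, DrSOD is correct whenever its graph satisfies Assumption 1.*

**Theorem 2** *Suppose the raw graph satisfies Assumption 1 and $\Delta\ge25\eta D$. Let $K=d(1+2\lceil\log_2(d+1)\rceil)$. If $n\ge c_1\varepsilon^{-2}(K+1)\ln M$, then Algorithm 1 is correct with probability at least $1-\exp(-c_2\varepsilon^2n)$.*

We compare these statements with (1). For noiseless data the margin in Theorem 1 is $3\varepsilon D$, which is linear in $\varepsilon$ and has no factor $\gamma$. For arbitrary data, the choice $(d,\xi)=(0,1)$ makes no reference to subspace dimension and replaces $\gamma$ by $\sqrt{\gamma/\lambda}$. Even this margin is below (1) once $\gamma\lambda\ge2$, because then $3\eta D\le2\varepsilon D+2.4\sqrt\varepsilon\gamma D$.

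Solving for $\varepsilon$ in Theorem 2 gives the sufficient dimension

$$n=O\!\left((K+1)\Big(\frac{D^2}{\Delta^2}+\frac{\gamma^2\xi^2D^4}{\lambda^2\Delta^4}\Big)\ln M\right), \tag{4}$$

whereas (1) forces $\varepsilon^{-2}\ge36\gamma^4D^4/\Delta^4$. The statement in [1] takes the maximum of $c_1\varepsilon^{-2}$ and $\ln M$ where ours has a product. Remark 2 shows that the maximum cannot guarantee SP.

### A. Proof of Theorem 1

Both theorems rest on one perturbation bound, in which only the nearly active points need to be close to a subspace.

**Lemma 3** *Fix $j$ and an index set $J\not\ni j$. Let $r,\tilde r$ solve the raw and compressed problems with support in $J$, with residuals $\delta,\tilde\delta$ and correlations $t_k,\tilde t_k$. Let $V$ be a subspace such that $\Phi$ is $\varepsilon$-isometric on $V+\operatorname{span}(\delta,x_k)$ for every $k\le M$. Let $\xi'\ge0$ and $q=\varepsilon\gamma\xi'/\lambda$, and assume $\varepsilon,q\le1/4$.*

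*(a) Suppose $\operatorname{dist}(x_k,V)\le\xi'$ on $A=\{k\in J:|\tilde t_k|>\lambda-\frac32\varepsilon\|\delta\|\}$. Then*
$$\|\tilde\delta-\Phi\delta\|\le\big(\tfrac32\varepsilon+\tfrac52\sqrt q\big)\|\delta\|. \tag{5}$$
*Moreover, if $y$ is a data point or a unit vector of $V$, then*
$$|\langle\Phi y,\tilde\delta\rangle-\langle y,\delta\rangle|\le3(\varepsilon+\sqrt q)\|\delta\|. \tag{6}$$

*(b) Suppose $\varepsilon,q\le1/16$, $x_j\in V$, and $\operatorname{dist}(x_k,V)\le\xi'$ on the support of $\tilde r$. Then $\|\delta\|\le2\|\tilde\delta\|$.*

PROOF OF LEMMA 3. Note that $\sqrt{1+\varepsilon}\le9/8$. Let $\Pi$ be the orthogonal projection onto $V$. For any $c$, put $y=Xc$ and $\Sigma(c)=\sum_k|c_k|\operatorname{dist}(x_k,V)$. The decomposition $y=\Pi y+\sum_kc_k(x_k-\Pi x_k)$ gives
$$|\langle Ez,y\rangle|\le\varepsilon\|z\|\big(\|\Pi y\|+\Sigma(c)\big),\qquad z\in\{\delta,\Pi y\}.$$
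Taking $z=\Pi y$ and using $\|\Pi y\|^2=\langle\Phi\Pi y,\Phi y\rangle-\langle E\Pi y,y\rangle$, we get
$$(1-\varepsilon)\big(\|\Pi y\|+\Sigma(c)\big)\le\tfrac98\|\Phi y\|+\Sigma(c).$$
Taking $z=\delta$ then yields, simultaneously for all $c$,
$$|\langle E\delta,Xc\rangle|\le\tfrac32\varepsilon\|\delta\|\big(\|\Phi Xc\|+\Sigma(c)\big). \tag{7}$$

Next, (3) gives $\lambda\|r\|_1\le\langle Xr,\delta\rangle=\langle x_j,\delta\rangle-\|\delta\|^2/\gamma$, and likewise after compression. Hence
$$\lambda\|r\|_1\le\|\delta\|,\qquad\lambda\|\tilde r\|_1\le\sqrt{1+\varepsilon}\,\|\tilde\delta\|. \tag{8}$$

Let $u=\tilde r-r$ and $\rho=\|\tilde\delta-\Phi\delta\|$. Since $\tilde\delta=\Phi\delta-\gamma\Phi Xu$,
$$\rho^2+\gamma\sum_{k\in J}u_k(\tilde t_k-t_k)=\langle E\delta,\gamma Xu\rangle. \tag{9}$$
The right side of (3) is nondecreasing in the correlation, so every term of the sum is nonnegative.

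(a) If $k\in J\setminus A$ and $u_k\ne0$, then $\tilde r_k=0$ and $|t_k|>\lambda$. Thus $u_k(\tilde t_k-t_k)\ge\frac32\varepsilon\|\delta\||u_k|$. Bound the right side of (9) by (7). Because $\operatorname{dist}(x_k,V)\le1$, the terms with $k\notin A$ are absorbed by the left side, leaving
$$\rho^2\le\tfrac32\varepsilon\|\delta\|\big(\rho+\gamma\xi'\|u\|_1\big).$$
By (8), $\lambda\|u\|_1\le\frac94\|\delta\|+\frac98\rho$. Therefore $\bar\rho=\rho/\|\delta\|$ satisfies
$$\bar\rho\big(\bar\rho-\tfrac32\varepsilon-\tfrac{27}{16}q\big)\le\tfrac{27}8q.$$
If (5) failed, the left side would exceed $\frac{15}4q$, since $\frac{27}{16}q\le\sqrt q$. This proves (5). The left side of (6) is at most $\varepsilon\|\delta\|+\frac98\rho$, so (6) follows.

(b) Write $\gamma Xu=\delta-\gamma(x_j-X\tilde r)$ and apply (7) to the second term. Then (8) and (9) give
$$\rho^2\le\varepsilon\|\delta\|^2+\big(\tfrac32\varepsilon+\tfrac{27}{16}q\big)\|\delta\|\|\tilde\delta\|.$$
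If $\|\tilde\delta\|<\|\delta\|/2$, the right side is below $0.17\|\delta\|^2$. But then also $\rho^2\ge(\sqrt{15/16}-1/2)^2\|\delta\|^2>0.21\|\delta\|^2$, a contradiction. ∎

Now let $\mathcal E_1$ be the event that $\Phi$ is $\varepsilon$-isometric on $\mathcal S_{\ell_j}+\operatorname{span}(\delta_j,x_k)$ for every inlier $j$ and every $k$. By Lemma 1 it fails with probability at most $2M^29^{d+2}\exp(-c_0\varepsilon^2n/4)$. This is at most $\exp(-c_0\varepsilon^2n/8)$ when $c_1$ is large.

We have $q=\varepsilon\gamma\xi/\lambda\le1/4$. This is clear if $\gamma\le\lambda$. Otherwise $\|\delta_j\|>\lambda$ for each inlier, because either $r_j\ne0$ or $\delta_j=\gamma x_j$. Then $3\eta\le\Delta/D<1$.

For an inlier $j$, apply Lemma 3(a) on $\mathcal E_1$ with $J=I_{\ell_j}\setminus\{j\}$, $V=\mathcal S_{\ell_j}$ and $\xi'=\xi$. The restricted raw solution is $r_j$, so
$$|\tilde t_k|\le\lambda-\Delta+3\eta D\le\lambda,\qquad k\notin I_{\ell_j}. \tag{10}$$
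The restricted compressed solution therefore satisfies (3) for all $k\neq j$ and equals $\tilde r_j$. This proves SP, and Lemma 2 completes the proof. ∎

**Remark 1** *We do not rely on the proof in [1]. It applies the JL Property to a vector that depends on $\Phi$, and uses $\|\Phi^\top\Phi\|_{2\to2}\approx1$, which fails for $n\ll N$. Inequality (7) replaces both steps.*

### B. Proof of Theorem 2

We first bound the error of greedy pivoting.

**Lemma 4** *If a finite set lies within distance $\xi_0$ of a subspace of dimension at most $d$, then it lies within $4\xi_0$ of the span of its first $K$ greedy pivots, with $K$ as in Theorem 2.*

PROOF OF LEMMA 4. The case $d=0$ is trivial. Let $\phi_k$ be the largest remaining distance after $k$ pivots. Two results are known: $\phi_d\le2^{d+1}\xi_0/\sqrt3$ [13], and $\phi_{2d}\le\sqrt{2\xi_0}$ for sets in the unit ball [14, Corollary 3.3]. The first settles $\xi_0=0$.

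Project the set orthogonally to the first $k$ pivots and rescale it. The second result then gives $\phi_{k+2d}\le\sqrt{2\xi_0\phi_k}$. Thus $\phi_k/(2\xi_0)$ is at most $2^d$ at $k=d$, and each further $2d$ steps replace this bound by its square root. After $\lceil\log_2(d+1)\rceil$ rounds it is at most $2$. ∎

Every inlier has a raw edge, so $D>\lambda$ and $\gamma>\lambda$. Hence $\varepsilon\le\eta\le1/25$.

Let $\mathcal E_2$ be the event that $\Phi$ is $\varepsilon$-isometric on every subspace spanned by one residual $\delta_j$ and at most $K+2$ data points. It fails with probability at most $2(9M)^{K+3}\exp(-c_0\varepsilon^2n/4)$. For large $c_1$, the event $\mathcal E_1\cap\mathcal E_2$ has the required probability. We work on this event.

*No raw edge is lost.* Fix any point $j$, inlier or outlier, and put $\tilde q=\varepsilon\gamma\tilde\xi_j/\lambda$.

Suppose $\tilde q\ge1/25$. Either $\tilde r_j\ne0$ or $\tilde\delta_j=\gamma\tilde x_j$, and in both cases $\|\tilde\delta_j\|\ge\frac89\lambda$. Then $\tau_j\ge\frac85\|\tilde\delta_j\|>\lambda$, so $j$ has an edge to every other point.

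Suppose $\tilde q<1/25$. Let $V$ be spanned by $x_j$ and the raw points corresponding to the pivots. Although $V$ depends on $\Phi$, the event $\mathcal E_2$ covers all its possible values. For $k\in A_j$ it gives
$$\operatorname{dist}(x_k,V)\le\tilde\xi_j/\sqrt{1-\varepsilon}\le\tfrac32\tilde\xi_j=:\xi'.$$
Use Lemma 3 with $J=\{k:k\ne j\}$ and $q=\frac32\tilde q<1/16$. The support of $\tilde r_j$ lies in $A_j$, so part (b) gives $\|\delta_j\|\le2\|\tilde\delta_j\|$. The set $A$ of part (a) is therefore contained in $A_j$, and (6) yields
$$|\tilde t_{jk}-t_{jk}|\le6\big(\varepsilon+\sqrt{3\tilde q/2}\big)\|\tilde\delta_j\|\le\tau_j.$$
Thus $|t_{jk}|>\lambda$ implies $W_{jk}>0$.

*No edge leaves a class.* Let $j$ be an inlier. By (10) and (5),
$$|\tilde t_{jk}|\le\lambda-22\eta D\quad(k\notin I_{\ell_j}),\qquad\|\tilde\delta_j\|\le\big(\tfrac98+\tfrac52\eta\big)D\le\tfrac54D.$$
In particular $A_j\subseteq I_{\ell_j}$. On $\mathcal E_1$, the compressed points of this class are within $\frac98\xi$ of $\Phi\mathcal S_{\ell_j}$. Lemma 4 gives $\tilde\xi_j\le\frac92\xi$, so $\tau_j\le10\sqrt{9/2}\,\eta D<22\eta D$. Hence $W_{jk}=0$ for $k\notin I_{\ell_j}$.

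The graph of Algorithm 1 is therefore SP. It contains the raw graph, so it satisfies Assumption 1, and Lemma 2 applies. ∎

### C. Complexity Analysis

Step III uses only compressed data. The correlations cost $O(nM^2)$ operations, and the pivots cost $O(nK|A_j|)$ for each $j$. The overhead relative to DrSOD is $O(n(K+1)M^2)$, and no further optimization problem is solved.

## IV. LOWER BOUNDS

In this section we show that the second term of (4) is necessary.

**Theorem 3** *There is a universal constant $C$ with the following property. Let $\lambda\in[1/2,1)$, $0<\Delta\le\lambda/4$, $D>0$, and*
$$\gamma\ge CD,\qquad C\max(D^{-1},\gamma^{-1/2})\le\xi\le1,\qquad M\ge(\gamma/\Delta)^{32}. \tag{11}$$
*For sufficiently large $N$, let $\mathcal X$ be the family of $(4,\xi)$-datasets in $\mathbb R^{N\times M}$ with margin $\Delta$ and radius $D$. Put*
$$n_0=\Big\lfloor2^{-29}\,\frac{\gamma^2\xi^2D^4}{\lambda^2\Delta^4}\ln M\Big\rfloor.$$

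*(a) Let $n\le n_0$, and let $\Phi\in\mathbb R^{n\times N}$ have any distribution that does not depend on the data. For every detector that observes $(\Phi,\Phi X)$, there is an $X\in\mathcal X$, with raw graph satisfying Assumption 1, on which the detector errs with probability at least $1/3$.*

*(b) If $\Phi$ has $n_0$ rows and independent $\mathcal N(0,1/n_0)$ entries, there is an $X\in\mathcal X$ for which the graph of DrSOD fails to be SP with probability at least $1/3$.*

Under (11), the second term of (4) dominates. Theorems 2 and 3(a) therefore show that the smallest sufficient dimension is $\Theta(n_0)$. Part (b) shows that Theorem 1 is also sharp. The datasets below lie exactly on a UoS if each class is assigned its span. Taking $\xi=1$, the dimension-free bound is thus optimal in the noiseless model too.

### A. The Hard Datasets

Divide (2) by $\lambda$, and rename $\gamma/\lambda$, $D/\lambda$, $\Delta/\lambda$ and $\delta/\lambda$ as $\gamma$, $D$, $\Delta$ and $\delta$. Conditions (11) persist, $\Delta\le1/4$, and (3) becomes
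$$\beta r_k=\operatorname{sign}(t_k)(|t_k|-1)_+,\qquad\beta=(1-\lambda)/\lambda\in(0,1]. \tag{12}$$
Below, $o(1)$ denotes a quantity that tends to zero as $C\to\infty$, uniformly in all other parameters. The notation $O(\cdot)$ hides universal constants. Set
$$\alpha=\frac4D,\quad\sigma=\frac1{\alpha\gamma},\quad\nu=\frac\xi2,\quad\theta=\frac{8\alpha\Delta}\gamma,\quad a=\frac{4\gamma\theta^2}\nu.$$
Then $n_0=\lfloor\ln M/(8a^2)\rfloor$. Let $s$ be the least even integer with $s\ge\nu^2/\theta^2$, and let $L=\lfloor\sqrt M\rfloor$ and $p=sL$. By (11), each of
$$\alpha,\quad\sigma,\quad\gamma\theta,\quad(\gamma\nu^2)^{-1},\quad a\sqrt\gamma,\quad sa^2,\quad 1/s$$
is $o(1)$. Also $\nu a/\alpha=o(\Delta)$ and $s\le(\gamma/\Delta)^4\le M^{1/8}$.

Take orthonormal vectors $e,b,f,g,h,w_1,\dots,w_{2p}$. Put $\kappa_i=1$ for $i\le p$ and $\kappa_i=-1$ for $i>p$. Define $4p$ *atoms*
$$y_i^\pm=\alpha e+\kappa_i\theta b\pm(\omega f+\nu w_i),\qquad\omega=\sqrt{1-\alpha^2-\theta^2-\nu^2}\ge\tfrac12.$$

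Split $\{1,\dots,p\}$ into $s$ blocks of size $L$. The parameter $v$ is either $0$ or $a\sum_{l=1}^s(-1)^lw_{i_l}$, with $i_l$ in block $l$. Write $v_i=\langle v,w_i\rangle$ and define
$$g_v=\sqrt{1-\|v\|^2}\,g+v,\qquad x=\sqrt{1-\sigma^2}\,e+\sigma g_v.$$
Let $\mathcal C_v$ consist of $x$ and the atoms. These are unit vectors within distance $\xi$ of $\operatorname{span}(e,b,f,x)$.

**Lemma 5** *In the self-representation of $\mathcal C_v$ alone, all residuals have norm at most $D$, and the following hold.*

*(i) The residual of $x$ satisfies $\alpha\langle e,\delta\rangle=1+o(\Delta)$. If $v=0$, then $\langle b,\delta\rangle=0$ and $x$ has an edge to every atom. If $v\ne0$, then $\langle b,\delta\rangle=-(8+o(1))\Delta$.*

*(ii) Every atom has an edge to $x$. Its residual satisfies $\alpha\langle e,\delta\rangle=o(1)$ and $\langle b,\delta\rangle=o(1)$.*

PROOF OF LEMMA 5. (i) For a total weight $m$, write $\chi=\gamma(\sqrt{1-\sigma^2}-m\alpha)$.

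If $v=0$, give each atom the weight $m/(4p)$, where
$$m=\frac{\alpha\gamma\sqrt{1-\sigma^2}-1}{\gamma\alpha^2+\beta/(4p)}\in(0,1/\alpha).$$
Then $\delta=\chi e+g/\alpha$. Every atom has correlation $\alpha\chi=1+\beta m/(4p)=1+o(\Delta)$, so (12) holds.

If $v\ne0$, give the weight $m/s$ to each of the $s$ atoms $y_i^{\operatorname{sign}v_i}$ with $v_i\ne0$, where
$$m=\frac{\alpha\gamma\sqrt{1-\sigma^2}-1+\nu a/\alpha}{\gamma\alpha^2+\gamma\theta^2+(\gamma\nu^2+\beta)/s}.$$
Since $\beta/s\le\gamma\nu^2/s\le\gamma\theta^2=o(\gamma\alpha^2)$, we have $1-o(1)\le m\alpha\le1$. The $f$ components cancel, so
$$\delta=\chi e-\gamma m\theta\,b+\alpha^{-1}\sqrt{1-\|v\|^2}\,g+(\mu/a)v,\qquad\mu=a/\alpha-\gamma m\nu/s.$$
Put $\Gamma=\gamma m\theta^2$. Then $\beta m/s\le\Gamma$ and $3\Gamma\le\nu\mu\le\nu a/\alpha=o(\Delta)$. By the choice of $m$, each selected atom has correlation
$$\alpha\chi-\Gamma+\nu\mu=1+\beta m/s.$$
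Every other atom has correlation at most $\alpha\chi+\Gamma\le1$ and at least $1-2\nu\mu\ge0$. Thus (12) holds. Moreover $\alpha\chi=1+o(\Delta)$ and $\gamma m\theta=(8+o(1))\Delta$.

In both cases $\|\delta\|\le(2+o(1))/\alpha\le D$.

(ii) We treat $y_i^+$, as the argument for $y_i^-$ is the same. The coefficients $-1$ on $y_i^-$ and $2\alpha/\sqrt{1-\sigma^2}$ on $x$ have objective value $1+\beta/2+o(1)\le2$. The optimum, with coefficients $r_x$ and $r_k^\pm$, therefore has $\|r\|_1\le2$ and $\|\delta\|\le2\sqrt\gamma$. By (12), its correlations with all other points are at most $3$ in absolute value.

Every atom has inner product $\alpha(1+o(1))$ with $x$. Expanding $\sigma\langle x,\delta\rangle=o(1)$ gives
$$r_x/\alpha=1-\sum_{k,\pm}r_k^\pm+o(1). \tag{13}$$
In particular $|r_x|\le4\alpha$.

Suppose $r_x=0$. Then $\langle w_i,\delta\rangle=\gamma\nu(1+r_i^-)$, and $\|\delta\|\le2\sqrt\gamma$ forces $r_i^-=-1+o(1)$. By (13), the other coefficients sum to $2+o(1)$. This contradicts $\|r\|_1\le2$, so the edge to $x$ exists.

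It remains to bound $\delta$. First, $|\langle b,\delta\rangle|\le3\gamma\theta=o(1)$. Permuting the indices $k\ne i$ that share a value of $(\kappa_k,v_k)$ leaves the problem unchanged. By uniqueness, $r_k^+$ and $r_k^-$ are constant on each such group. Each group has at least $s/2-1$ members, so
$$\sum_{k\ne i}(r_k^+-r_k^-)^2\le\frac{4}{s/2-1}.$$
The component $\delta_\perp$ of $\delta$ orthogonal to $e,f,w_i$ therefore satisfies
$$\|\delta_\perp\|\le3\gamma\theta+\frac{2\gamma\nu}{\sqrt{s/2-1}}+\gamma\sigma|r_x|=O(1).$$

We now use three of the bounded correlations in turn.

- The correlation with $x$ gives $\langle e,\delta\rangle=O(1)$, because $|\sigma v_i\langle w_i,\delta\rangle|\le2\sigma a\sqrt\gamma=o(1)$.
- The correlation with any $y_k^+$, $k\ne i$, then gives $\langle f,\delta\rangle=O(1)$.
- The correlation with $y_i^-$ then gives $\langle w_i,\delta\rangle=O(1/\nu)$.

Hence $\alpha\langle e,\delta\rangle=o(1)$, and $\|\delta\|=O(1/\xi)\le D$ for large $C$. ∎

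### B. Proof of Theorem 3

*Two incompatible answers.* Let $z=(1-2\Delta)\alpha e-b/2+\omega'h$, with $\omega'>0$ chosen so that $\|z\|=1$. Form $X_v$ from $\mathcal C_v$ and $M-4p-1$ copies of $z$.

Represent one copy by the weight $(\gamma-1)/(\gamma k+\beta)$ on each of the $k$ other copies. The residual is a multiple of $z$ of norm at most $2$. Its correlations with $\mathcal C_v$ are $o(1)$, and (12) holds. The copies thus form a strongly connected class with the required margin and radius.

Let $v=0$. By Lemma 5, $z$ has correlation $1-(2+o(1))\Delta$ with the residual of $x$, and $o(1)$ with the residual of each atom. So $\mathcal C_0$ is a second strongly connected class. The dataset $X_0$ belongs to $\mathcal X$, satisfies Assumption 1, and has no outliers.

Let $v\ne0$. The residual of $x$ within $\mathcal C_v$ now has correlation $1+(2+o(1))\Delta>1$ with $z$. In $X_v$, the point $x$ must therefore have an edge to a copy of $z$. Each atom either has such an edge too, or keeps its representation and hence its edge to $x$. Thus $X_v$ belongs to $\mathcal X$ and satisfies Assumption 1, with outlier set $\mathcal C_v$.

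*Indistinguishability.* First let $\Phi$ be Gaussian, scaled to have unit variances. The matrix $\Phi X_v$ is a fixed function of
$$\big(\Phi e,\Phi b,\Phi f,\Phi h,\Phi w_1,\dots,\Phi w_{2p},\Phi g_v\big). \tag{14}$$
Let $\Lambda_v$ be the likelihood ratio of one row of (14) against the case $v=0$. In that row, the last entry is standard normal, with correlation $\|v\|$ to the corresponding entry of $\Phi v/\|v\|$.

By Mehler's formula, $\Lambda_v$ is the sum over $k\ge0$ of $\|v\|^k$ times the product of the $k$th orthonormal Hermite polynomial evaluated at these two variables. Orthogonality gives
$$\mathbb E_0[\Lambda_v\Lambda_{v'}]=\sum_{k\ge0}\langle v,v'\rangle^k=(1-\langle v,v'\rangle)^{-1}.$$

Draw $v,v'$ independently and uniformly from the nonzero parameters. Then $\langle v,v'\rangle=a^2H\le1/2$, with $H\sim\operatorname{Bin}(s,1/L)$. For $n\le n_0$ rows, the likelihood ratio of the mixture has second moment
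$$\mathbb E(1-a^2H)^{-n}\le\mathbb E\exp(2na^2H)\le\exp\big(sM^{1/4}/L\big)=1+o(1).$$
The laws of (14) under $v=0$ and under the mixture are therefore at total variation distance $o(1)$.

*Part (a).* Replace $X_v$ by $QX_v$, where $Q$ is an independent Haar orthogonal matrix. This preserves all inner products. Condition on $\Phi$ and write $\Phi=GU^\top$ with $U^\top U=I_n$. Let $B$ have the $2p+5$ basis vectors as columns.

The matrix $U^\top QB$ is distributed as a block of fixed size of a Haar matrix. Hence $\sqrt N\,U^\top QB$ converges in total variation to a standard Gaussian matrix as $N\to\infty$ [17]. For large $N$, the laws of $(\Phi,\Phi QX_v)$ under $v=0$ and under the mixture are thus $o(1)$ apart.

The correct outputs differ, so the two error probabilities of any detector sum to at least $1-o(1)$. Some fixed $Q$ and $v$ then give error probability at least $1/3$.

*Part (b).* For $v\ne0$, take $\mathcal C_v$ as a class and add a single outlier, the unit vector $z'=(1+2\Delta)\alpha e+b/2+\omega''h$. Fill the other columns with a second class, made of copies of a unit vector orthogonal to everything above. The correlation of $z'$ with the residual of $x$ is $1-(2+o(1))\Delta$, so Lemma 5 places this dataset in $\mathcal X$.

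Let $\tilde\delta$ be the residual of $\Phi x$ within $\Phi\mathcal C_v$. Put $\psi=\langle\Phi(b/2+\omega''h),\tilde\delta\rangle$, which is a fixed function of (14). When $v=0$, the isometry $b\mapsto-b$, $h\mapsto-h$, $w_i\leftrightarrow w_{i+p}$ fixes $x$ and permutes the atoms. So $\psi$ is symmetrically distributed in that case. By indistinguishability, some $v\ne0$ has $\Pr(\psi\ge0)\ge1/2-o(1)$.

For this $v$, apply Lemma 3(a) with $V=\operatorname{span}(e,b,f,x)$, $\xi'=\xi$, and $\varepsilon$ a large universal multiple of $a$. By Lemma 1 its hypothesis holds with probability $1-o(1)$. Here $\varepsilon+\sqrt q=O(\gamma\theta)=O(\alpha\Delta)$, so (6) with $y=e$ gives $\alpha\langle\Phi e,\tilde\delta\rangle=1+o(\Delta)$. With probability at least $1/3$, therefore,
$$\langle\Phi z',\tilde\delta\rangle=(1+2\Delta)(1+o(\Delta))+\psi>1.$$
By (12), the compressed representation of $x$ cannot then be supported in its class. ∎

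**Remark 2** *Fix $\lambda,\gamma,\xi,D,\Delta$ as in Theorem 3, and choose $\varepsilon$ so that (1) is below $\Delta$. As $M\to\infty$, $n_0$ exceeds $\max(c_1\varepsilon^{-2},\ln M)$, yet SP fails with probability at least $1/3$. The dimension requirement stated in [1] is therefore not sufficient for SP.*

## V. CONCLUSION

In this paper we reduced the margin required by DrSOD and showed that, with a computable slack, hypotheses on the raw data alone guarantee correct detection. In the range (11), the compressed dimension is optimal in $\gamma$, $\xi$, $D$, $\Delta$ and $M$ simultaneously, among all data-independent linear projections and all detectors. We do not claim optimality outside this range, or in the dependence on $d$.

## REFERENCES

[1] K. Liu, Y. Jiao, Y. Jin, X. Xiang, and Y. Gu, "Dimensionality-reduced secure outlier detection on union of subspaces," IEEE, 2021.

[2] C. You, D. P. Robinson, and R. Vidal, "Provable self-representation based outlier detection in a union of subspaces," CVPR, 2017, arXiv:1704.03925.

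[3] E. Elhamifar and R. Vidal, "Sparse subspace clustering: Algorithm, theory, and applications," IEEE Trans. Pattern Anal. Mach. Intell., vol. 35, no. 11, pp. 2765–2781, 2013.

[4] M. Soltanolkotabi and E. J. Candès, "A geometric analysis of subspace clustering with outliers," arXiv:1112.4258.

[5] C. You, C. Li, D. P. Robinson, and R. Vidal, "Oracle based active set algorithm for scalable elastic net subspace clustering," CVPR, pp. 3928–3937, 2016.

[6] R. Heckel, M. Tschannen, and H. Bölcskei, "Dimensionality-reduced subspace clustering," arXiv:1507.07105.

[7] Y. Wang, Y.-X. Wang, and A. Singh, "A theoretical analysis of noisy sparse subspace clustering on dimensionality-reduced data," arXiv:1610.07650.

[8] L. Meng, G. Li, J. Yan, and Y. Gu, "A general framework for understanding compressed subspace clustering algorithms," IEEE J. Sel. Topics Signal Process., vol. 12, no. 6, pp. 1504–1519, 2018.

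[9] M. Pilanci and M. J. Wainwright, "Randomized sketches of convex programs with sharp guarantees," arXiv:1404.7203.

[10] T. Yang, L. Zhang, Q. Lin, and R. Jin, "Fast sparse least-squares regression with non-asymptotic guarantees," arXiv:1507.05185.

[11] T. Mai, A. Munteanu, C. Musco, A. B. Rao, C. Schwiegelshohn, and D. P. Woodruff, "Optimal sketching bounds for sparse linear regression," arXiv:2304.02261.

[12] L. El Ghaoui, V. Viallon, and T. Rabbani, "Safe feature elimination for the LASSO and sparse supervised learning problems," arXiv:1009.4219.

[13] P. Binev, A. Cohen, W. Dahmen, R. DeVore, G. Petrova, and P. Wojtaszczyk, "Convergence rates for greedy algorithms in reduced basis methods," SIAM J. Math. Anal., vol. 43, pp. 1457–1472, 2011.

[14] R. DeVore, G. Petrova, and P. Wojtaszczyk, "Greedy algorithms for reduced bases in Banach spaces," Constr. Approx., 2013, arXiv:1204.2290.

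[15] Y. I. Ingster, A. B. Tsybakov, and N. Verzelen, "Detection boundary in sparse regression," Electron. J. Stat., vol. 4, pp. 1476–1526, 2010.

[16] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," arXiv:1011.3027.

[17] T. Jiang, "How many entries of a typical orthogonal matrix can be approximated by independent normals?" Ann. Probab., vol. 34, 2006, arXiv:math/0601457.
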